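# A classification of the penalties that admit a sequential solution for image denoising with interval constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Noo showed that anisotropic total variation (TV) denoising under a uniform interval constraint can be solved by denoising without the constraint and then thresholding. We determine which penalties have this property when the data term is weighted least squares.

On a finite grid, we consider finite-valued, lower semicontinuous penalties with a linear lower bound. Such a penalty has the property for all data weights if and only if it is an integral, over gray levels, of submodular functions of the level sets whose increments are nondecreasing in the level. Convexity is a consequence, not an assumption. For convex penalties one choice of weights suffices, and the property is equivalent to requiring that a correct lower bound never increases the error.

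In the continuum, we consider non-negative, lower semicontinuous penalties that vanish at zero and ignore added constants. Exactness for the non-negativity constraint alone, for all weights, is equivalent to convexity together with the coarea formula. On the torus, if the penalty is also local, translation invariant and finite on smooth images, it must be a possibly anisotropic TV. Rotation invariance leaves only multiples of the isotropic TV. We also classify the finite convex penalties, normalized in the same way, for which eigenvalue thresholding is exact for tensors of size at least three.

**Keywords:** denoising; total variation; interval constraints; non-negativity; proximal decomposition; submodular functions; coarea formula

## 1. Introduction

Bounds on image intensities are often known in advance. The cheapest way to enforce them is to denoise first and threshold afterwards. Xu and Noo [1] proved that this sequential procedure gives the exact constrained minimizer for anisotropic TV, with arbitrary data weights, provided that all pixels share one interval. They extended the result to the fused lasso for intervals containing zero, and gave a counterexample for the Huber penalty. They left open the cases of isotropic TV [2] and of image reconstruction.

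These are instances of one question: for which penalties is thresholding exact? Several sufficient conditions are known [3–7], but we are not aware of a converse. Sufficient conditions leave room for a smooth, higher order, nonconvex or learned penalty that keeps the convenience of TV.

In this work we prove the converse. On a grid, for finite lower semicontinuous penalties with a linear lower bound, exactness for all weights forces the problem to split into one submodular minimization per gray level. In the continuum, for non-negative lower semicontinuous penalties that vanish at zero and ignore added constants, it forces convexity and the coarea formula. Among those that are also local, translation invariant and finite on smooth periodic images, it singles out TV. We assume nothing about homogeneity or about the number of derivatives involved.

The classification also answers a question that does not mention thresholding. One might expect that enforcing a bound which the true image satisfies can only bring the estimate closer to it. For finite convex penalties on a grid, we show that this holds for all data and all lower bounds precisely when thresholding is exact.

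Sec. 2 treats finite grids and the two questions from [1]. Sec. 3 treats the continuum, which needs a different proof. Sec. 4 characterizes TV, and Sec. 5 deals with tensor images. Related work is discussed in Sec. 6, and Sec. 7 concludes. The Appendix contains examples on the role of the assumptions.

## 2. Denoising on a grid with an arbitrary penalty

Consider the objective function

$$
\Theta(x)=\tfrac12\|x-y\|_w^2+R(x),\qquad \|x\|_w^2=\sum_{i=1}^N w_ix_i^2, \tag{1}
$$

with data $y\in\mathbb R^N$ and weights $w_i>0$. A scalar is identified with the constant image. We write $\vee$ and $\wedge$ for the pixelwise maximum and minimum, $x_+=x\vee0$, and $\{x>t\}=\{i:x_i>t\}$.

We call $R$ *sequential for $w$* if, whenever $\Theta$ has a unique minimizer $\tilde x$, the image $\tilde x\vee l$ minimizes $\Theta$ subject to $x\ge l$, for every $l\in\mathbb R$.

For convex $R$, the unconstrained minimizer $\tilde x$ and the constrained minimizer $x^*$ are unique. We say that *bounds are harmless for $w$* if

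$$
\|x^*-\theta\|_w\le\|\tilde x-\theta\|_w\qquad\text{for all } y,\ \text{all } l,\ \text{and all images }\theta\ge l. \tag{2}
$$

A set function $F$ is submodular if $F(E\cup E')+F(E\cap E')\le F(E)+F(E')$. Its *increments* are the numbers $F(E\cup\{i\})-F(E)$ with $i\notin E$.

**Theorem 1.** *Let $R:\mathbb R^N\to\mathbb R$ be lower semicontinuous, with $R(x)\ge-C(1+|x|)$ for some $C$. The following are equivalent.*

1. *$R$ is sequential for every $w$.*
2. *$R$ is convex and sequential for some $w$.*
3. *$R$ is convex and bounds are harmless for some $w$.*
4. *There are submodular functions $F_t$, $t\in\mathbb R$, with $F_t(\emptyset)=0$ and with increments nondecreasing in $t$, such that*

$$
R(x)=R(l)+\int_l^\infty F_t(\{x>t\})\,dt\qquad\text{whenever }x\ge l. \tag{3}
$$

*In that case, $\operatorname{median}\{\tilde x_i,l,u\}$ solves the problem constrained to $[l,u]^N$, for all $w$, all $y$ and all $-\infty\le l<u\le\infty$.*

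**Proof that 1 implies 2.** First, every minimizer $\tilde x$ can be thresholded, whether or not it is unique. Indeed, $\tilde x$ is the unique minimizer of $\Theta+\delta|\cdot-\tilde x|^2$, which has the form (1) up to a constant. Apply the hypothesis to this objective and let $\delta\downarrow0$.

Next we show that the nonempty compact set $M$ of minimizers of $\Theta$ is a single point. Otherwise some coordinate $x_i$ has a minimum $m_0$ and a maximum $m_1>m_0$ on $M$. Choose $l$ with $(m_0+m_1)/2<l<m_1$, and put

$$
\Theta_\delta(x)=\Theta(x)-\delta(x_i-l)^2 .
$$

For small $\delta>0$ this again has the form (1), up to a constant. Its minimizers $x^\delta$ accumulate, as $\delta\downarrow0$, only at points of $M$ that maximize $(x_i-l)^2$. Hence $x_i^\delta\to m_0$, and $z=x^\delta\vee l$ has $z_i=l$ for small $\delta$.

Take $x'\in M$ with $x_i'=m_1$. Since $x'\vee l$ is a constrained minimizer of $\Theta$,

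$$
\Theta_\delta(z)=\Theta(z)\ge\Theta(x'\vee l)>\Theta_\delta(x'\vee l).
$$

This contradicts the constrained optimality of $z$ for $\Theta_\delta$.

Now let $\Phi=\frac12\|\cdot\|_w^2+R$. For a lower semicontinuous function of superlinear growth, the minimizers of its convex envelope form the convex hull of its own minimizers [8, Sec. X.1.5]. Given $x$, apply this fact to $\Phi-\langle p,\cdot\rangle$, where $p\in\partial\Phi^{**}(x)$. Uniqueness gives $\Phi(x)=\Phi^{**}(x)$. Thus $\Phi$ is convex for every $w$, and letting $w\downarrow0$ shows that $R$ is convex.

**Proof that 2 implies 4.** Fix $l$ and a set $S$ of pixels. Suppose that $x_i>l$ on $S$ and $x_i<l$ elsewhere. For $g\in\partial R(x)$, the image $x$ minimizes (1) with data $y_i=x_i+g_i/w_i$. Hence $x\vee l$ is the constrained minimizer.

Varying only the coordinates in $S$ shows that $g_S$ is a subgradient of $R(\cdot,l)$ at $x_S$. It is also a subgradient of $R(\cdot,x_{S^c})$ there. Two convex functions that share a subgradient at every point of an open convex set differ by a constant. We evaluate the constant by letting $x_S\downarrow l$, and obtain

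$$
R(x)+R(l)=R(x\vee l)+R(x\wedge l). \tag{4}
$$

By continuity, (4) holds for all $x$. Its derivation used exactness only at the level $l$.

Define $F_t(E)=R'(t;1_E)$, the directional derivative at the constant image $t$. For $s>t$ close to $t$, (4) gives

$$
R(x\wedge s)-R(x\wedge t)=R\big(t+(s-t)1_{\{x>t\}}\big)-R(t).
$$

So the locally Lipschitz function $t\mapsto R(x\wedge t)$ has right derivative $F_t(\{x>t\})$, which proves (3).

Likewise, for $t>a$, $F_t(E)$ is the right derivative of the convex function $t\mapsto R(a+(t-a)1_E)$. It is therefore right-continuous in $t$. By (3), and because a directional derivative of a convex function is subadditive,

$$
F_t(E\cup E')+F_t(E\cap E')=R'(t;1_E+1_{E'})\le F_t(E)+F_t(E').
$$

Finally, let $i\notin E$ and $a<t<b$. Let $x(t)$ equal $b$ on $E$, $t$ at pixel $i$, and $a$ elsewhere. By (3), the convex function $R(x(t))$ has right derivative $F_t(E\cup\{i\})-F_t(E)$. This increment is therefore nondecreasing.

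**Proof that 4 implies 1 and the final assertion.** This is the classical level set argument [6, 9]. Put $G_t(E)=F_t(E)+\sum_{i\in E}w_i(t-y_i)$. Then

$$
\Theta(z)-\Theta(z')=\int_{\mathbb R}\big[G_t(\{z>t\})-G_t(\{z'>t\})\big]\,dt. \tag{5}
$$

The increments of $G_t$ increase strictly with $t$, and tend to $\pm\infty$ as $t\to\pm\infty$. Suppose that $E$ minimizes $G_s$, that $E'$ minimizes $G_t$, and that $s<t$. Then $E'\subseteq E$, since otherwise

$$
0\le G_s(E\cup E')-G_s(E)\le G_s(E')-G_s(E\cap E')<G_t(E')-G_t(E\cap E')\le0 .
$$

Choose a minimizer $E_t$ of each $G_t$ and set $\tilde x_i=\sup\{t:i\in E_t\}$. Then $\{\tilde x>t\}=E_t$ for all but finitely many $t$, so $\tilde x$ minimizes $\Theta$ by (5). The level sets of any other minimizer also minimize $G_t$ for almost every $t$. The inclusion just proved then forces it to equal $\tilde x$.

For $z,z'\in[l,u]^N$, the integrand in (5) vanishes outside $[l,u)$. Inside that interval, thresholding leaves the level sets of $\tilde x$ unchanged. The thresholded image is therefore optimal.

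**Proof that 2 and 3 are equivalent.** Thresholding at $l$ cannot move a pixel away from a value $\theta_i\ge l$, so 2 implies 3.

Conversely, take $\theta=l+s1_{\{i\}}$ in (2) and let $s\to\infty$. This gives $x^*\ge\tilde x\vee l$. Taking $\theta=l$ then shows that, if $\tilde x\ge l-\varepsilon$,

$$
(x_i^*-l)^2\le(\tilde x_i-l)_+^2+C\varepsilon^2,\qquad C=\frac{\sum_jw_j}{\min_jw_j}. \tag{6}
$$

We now raise the bound in small steps. Fix $y$ and $l>l_0:=\min_i\tilde x_i$. Put $\varepsilon=(l-l_0)/K$ and $l_k=l_0+k\varepsilon$, and start from $x^0=\tilde x$, $y^0=y$. Let $x^{k+1}$ be the constrained minimizer for the data $y^k$ and the bound $l_{k+1}$.

By the Karush-Kuhn-Tucker (KKT) conditions, $x^{k+1}$ is the unconstrained minimizer for some data $y^{k+1}\ge y^k$, where $y_i^{k+1}=y_i^k$ unless $x_i^{k+1}=l_{k+1}$. The images $x^k$ increase with $k$. Hence $y^K-y$ is non-negative and supported in $\{\tilde x\le l\}$.

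For every $\eta>0$, (6) gives $x_i^{k+1}\le\max\{x_i^k,l+\eta\}+C\varepsilon^2/(2\eta)$. Thus

$$
\tilde x\vee l\le x^K\le\tilde x\vee(l+\eta)+\frac{CK\varepsilon^2}{2\eta}.
$$

With $\eta=\sqrt\varepsilon$, we get $x^K\to\tilde x\vee l$ as $K\to\infty$. The subgradients $w(y^K-x^K)\in\partial R(x^K)$ are bounded, so a subsequence of $y^K$ converges to some $y^\infty$. The image $\tilde x\vee l$ is the unconstrained minimizer for $y^\infty$, and $y^\infty-y$ is non-negative and supported in $\{\tilde x\le l\}$. These are the KKT conditions of the constrained problem with data $y$. ∎

We record four consequences for convex penalties.

*Penalties that work.* For anisotropic TV, $F_t(E)$ is the weight of the cut around $E$. The fused lasso adds $\eta\operatorname{sign}(t)|E|$, so the condition $0\in[l,u]$ in [1] can be dropped. One may also add any separable convex function, or a term such as $\exp(\max_ix_i)$.

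*Smooth penalties.* If a sequential $R$ is differentiable at constant images, then each $F_t$ is additive, and $R$ is separable. Hence the sequential solution fails for every smooth convex penalty that couples pixels.

*Isotropic and higher order TV.* Suppose that $R(x+c)=R(x)$ for all constants $c$. Exactness at $l=0$ then implies exactness at every $l$, and $F_t$ does not depend on $t$. So $R-R(0)$ is the Lovász extension [10] of one submodular function, and is linear on each cone of images with a fixed ordering. This excludes sums of absolute second differences.

It also excludes every discretization of isotropic TV that is not piecewise linear. For example, on an $n\times n$ grid with $n\ge2$, forward differences assign to a ramp of slope $q$ the value $(n-1)^2|q|+(n-1)(|q_1|+|q_2|)$. For these penalties thresholding is inexact, and enforcing non-negativity can increase the error relative to a non-negative image.

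*Reconstruction.* Consider $\frac12|Ax-b|^2+R(x)$, where $A$ has full column rank and $R$ is convex and positively homogeneous. For small $\delta$, this has the form (1) with $w=\delta$ and the convex penalty $R+\frac12|Ax|^2-\frac\delta2|x|^2$. Every $y$ arises from some $b$.

If thresholding enforces non-negativity exactly for all $b$, this penalty satisfies (4) at $l=0$. Insert $x=s(1_{\{i\}}-1_{\{j\}})$ and compare the terms in $s^2$. The columns of $A$ must be orthogonal, so the problem was already a denoising problem.

## 3. Denoising in the continuum subject to non-negativity

Let $\Omega$ be a finite measure space. Images now belong to $L^2=L^2(\Omega)$. A weight is a measurable function bounded above and below by positive constants, and $\|x\|_w^2=\int wx^2$. We assume only that

$$
R:L^2\to[0,\infty]\text{ is lower semicontinuous},\qquad R(0)=0,\qquad R(x+c)=R(x)\quad(c\in\mathbb R). \tag{7}
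$$

The term *sequential* is defined as before. Because of (7), it suffices to require exactness for the single constraint $x\ge0$.

Identity (4) is no longer enough. The Dirichlet energy $\int|\nabla x|^2$ satisfies it, although the theorem below shows that this penalty is not sequential.

**Theorem 2.** *Under (7), the following are equivalent.*

1. *$R$ is sequential for every $w$.*
2. *$R$ is convex and sequential for some $w$.*
3. *$R$ is convex and satisfies the coarea formula*

$$
R(x)=\int_{\mathbb R}R(1_{\{x>t\}})\,dt\qquad(x\in L^2). \tag{8}
$$

*In that case, thresholding is exact for every weight and every uniform interval.*

The proof works with optimal values, since minimizers need not exist until convexity has been established. We use the following consequence of the semismoothness of convex functions [11].

**Lemma.** *Let $f_1,f_2$ be continuous convex functions on an open convex subset $U$ of a Banach space. Fix a direction $d$ and a number $c$. Suppose that at each point of a dense set there are subgradients $s_1$ of $f_1$ and $s_2$ of $f_2$ with $\langle s_1-s_2,d\rangle\ge c$. Then $f=f_1-f_2$ satisfies $f(a+d)-f(a)\ge c$ whenever $a,a+d\in U$.*

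*Proof.* For $b\in U$, choose points $b+td+o(t)$ in the dense set, with $t\downarrow0$. Since $f_k$ is locally Lipschitz, its subgradients at these points satisfy

$$
\frac{f_k(b+td)-f_k(b)}t-o(1)\le\langle s_k,d\rangle\le\frac{f_k(b+2td)-f_k(b+td)}t+o(1).
$$

Both quotients tend to $f_k'(b;d)$. Thus $f'(b;d)\ge c$ everywhere, and we integrate along the segment. ∎

**Preparation.** Write $p=wy$ and define

$$
V(w,p)=\sup_x\Big\{\langle p,x\rangle-\tfrac12\|x\|_w^2-R(x)\Big\}.
$$

Let $V_+(w,p)$ be the same supremum over $x\ge0$. Both functions are jointly convex and locally bounded, hence continuous, when weights carry the $L^\infty$ norm. Moreover,

$$
0\le V_+(w,p)\le\tfrac12\int p_+^2/w. \tag{9}
$$

We omit $w$ from the notation when it is fixed.

For each $w$, the supremum defining $V$ is attained for a dense set of $p$. Indeed, a continuous convex function on a Hilbert space is Fréchet differentiable on a dense set [12]. At such a point, a maximizing sequence consists of $\varepsilon$-subgradients with $\varepsilon\to0$, so it converges in norm. Its limit is a maximizer by lower semicontinuity.

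Assume statement 1, or assume statement 2 and fix its weight. As in Sec. 2, every maximizer $x$ can be thresholded. By (7), $x-t$ is a maximizer for $p-tw$. Therefore

$$
(x-t)_+\text{ attains }V_+(w,p-tw)\qquad\text{for every }t. \tag{10}
$$

Introduce

$$
h_\varepsilon(w,p)=\frac{V_+(w,p)-V_+(w,p-\varepsilon w)}\varepsilon,\qquad h=\lim_{\varepsilon\downarrow0}h_\varepsilon .
$$

The limit exists by convexity. By (10), the two convex terms in $h_\varepsilon$ have subgradients in $p$ whose difference is

$$
c_\varepsilon(x)=\operatorname{median}\{x/\varepsilon,0,1\}.
$$

This function takes values in $[0,1]$, so the Lemma gives

$$
h(p+d)-h(p)\le\int d_+\qquad(p,d\in L^2). \tag{11}
$$

**Proof that 1 implies 2.** The key observation is that $h$ does not depend on $w$. By (10), the difference of the subgradients in $w$ is

$$
\frac{-\frac12x_+^2+\frac12(x-\varepsilon)_+^2+\varepsilon(x-\varepsilon)_+}{\varepsilon}=-\frac\varepsilon2\,c_\varepsilon(x)^2 .
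$$

The Lemma, applied on the space of pairs $(w,p)$, gives $|h_\varepsilon(w,p)-h_\varepsilon(v,p)|\le\frac\varepsilon2\int|w-v|$. We let $\varepsilon\downarrow0$.

For any weight $v$, apply the Lemma to $p\mapsto h_\varepsilon(v,p+v)-h_\varepsilon(v,p)$. The relevant difference of subgradients is $c_\varepsilon(x+1)-c_\varepsilon(x)\ge0$. Thus $h(p+v)-h(p)$ is nondecreasing in $p$.

Now fix $w$. By (9), $V_+(p)=\int_0^\infty h(p-tw)\,dt$. Consequently,

$$
V_+(p+d)-V_+(p)\le V_+(p+v+d)-V_+(p+v) \tag{12}
$$

for all $d\ge0$ and all weights $v$. By continuity, (12) holds for all $v\ge0$ in $L^2$.

We turn this order property into a contraction estimate, following an idea of Crandall and Tartar [13]. Let $x,x'$ be maximizers for $p=wy$ and $p'=wy'$. Put $q=(p\vee p')+\delta w$ with $\delta>0$, and choose $\zeta\in\partial V_+(q)$. For $0\le d\le\delta w$, (12) gives

$$
\langle x_+,d\rangle\le V_+(p+d)-V_+(p)\le V_+(q)-V_+(q-d)\le\langle\zeta,d\rangle .
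$$

Hence $\zeta\ge x_+$, and similarly $\zeta\ge x_+'$. Recall that $h$ is the left derivative of $V_+$ in the direction $w$. Convexity and (11) give

$$
\int w\zeta\le h(q+\delta w)\le\int wx_+'+\int(p-p')_++2\delta\int w .
$$

Letting $\delta\downarrow0$, we obtain $\int w(x_+-x_+')_+\le\int(p-p')_+$.

Apply this inequality to the data $y+L$ and $y'+L+c$, and let $L\to\infty$. Then

$$
\int w(x-x'-c)_+\le\int w(y-y'-c)_+ .
$$

Integrate over $c>0$ and add the inequality with the two images exchanged. The result is $\|x-x'\|_w\le\|y-y'\|_w$.

The densely defined map $y\mapsto x$ therefore extends to a nonexpansive map $T$ on $L^2(w)$. By lower semicontinuity, $T(y)$ is a maximizer for every $y$. In particular, it is a subgradient of $y\mapsto V(wy)$ in $L^2(w)$.

Moreau's theorem states that a nonexpansive selection of subgradients of a convex function is the proximal map of a proper lower semicontinuous convex function $\hat R$ [14, Cor. 10.c]. After adjusting its additive constant, $\hat R+\frac12\|\cdot\|_w^2$ has the same conjugate as $R+\frac12\|\cdot\|_w^2$. Thus $\hat R\le R$, with equality on the range of $T$, which is the domain of $\partial\hat R$.

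If $\hat R(x)<\infty$, the points $x_n=\operatorname{prox}_{\hat R/n}(x)$ lie in this domain, converge to $x$, and satisfy $\hat R(x_n)\le\hat R(x)$. Lower semicontinuity gives $R(x)\le\hat R(x)$. Hence $R=\hat R$ is convex.

**Proof that 2 implies 3.** Let $g\in\partial R(x)$ and $p=g+wx$. Then $x$ attains $V(p)$, and $\int g=0$ by (7). By (10), the convex function $t\mapsto V_+(p-tw)$ has the continuous subgradient $-\int w(x-t)_+$. It tends to zero as $t\to\infty$ by (9). Hence

$$
V_+(p-tw)=\tfrac12\|(x-t)_+\|_w^2,\qquad h(p-tw)=\int w(x-t)_+ . \tag{13}
$$

Let $V_L$ be the supremum defining $V$, restricted to images bounded below by $-L$. Then

$$
V_L(p)=V_+(p+Lw)-L\int p-\tfrac12L^2\int w\ \longrightarrow\ \tfrac12\|x\|_w^2\qquad(L\to\infty).
$$

Since $x\vee(-L)\in\partial V_L(p)$, the finite convex function $\lim_LV_L$ has $x$ as a subgradient at $p$. So does $V$. This holds for every $p$, and both functions vanish at $p=0$, so they coincide.

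Thus $V(p)=\frac12\|x\|_w^2$, which says that $R(x)=\langle g,x\rangle$. It follows that every subgradient of $R$ lies in

$$
K=\{g:\langle g,z\rangle\le R(z)\text{ for all }z\}.
$$

A proper lower semicontinuous convex function on a Hilbert space is the supremum of its supporting affine functions. Therefore $R$ is the support function of $K$.

For $g'\in K$, both $V_+(g')$ and $V_+(g'-\varepsilon w)$ vanish, so $h(g')=0$. By (11) and the minimax theorem on the weakly compact set $\{0\le z\le1\}$,

$$
h(q)\le\inf_{g'\in K}\int(q-g')_+=\max_{0\le z\le1}\big\{\langle q,z\rangle-R(z)\big\}.
$$

Take $q=p-tw$ and a maximizing $z$. By (13),

$$
\int w(x-t)_+\le\int w(x-t)z+\big[\langle g,z\rangle-R(z)\big].
$$

The bracket is nonpositive, and the integral on the right cannot exceed the left side. Whenever $\{x=t\}$ is null, it follows that $z=1_{\{x>t\}}$ and $R(z)=\langle g,z\rangle$. Integrating over $t$, and using $\int g=0$, proves (8) on the domain of $\partial R$.

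For general $x$, denote the right side of (8) by $J(x)$. Every $g\in K$ satisfies $\langle g,x\rangle=\int\langle g,1_{\{x>t\}}\rangle\,dt\le J(x)$. Thus $R\le J$.

If $R(x)<\infty$, put $x_n=\operatorname{prox}_{R/n}(x)$. Then $1_{\{x_n>t\}}\to1_{\{x>t\}}$ in $L^2$ for almost every $t$. Lower semicontinuity and Fatou's lemma give $J(x)\le\liminf R(x_n)\le R(x)$.

**Proof that 3 implies 1 and the final assertion.** By (8), $R$ is positively homogeneous. Hence $g=w(y-\tilde x)$ belongs to $K$ and satisfies $\langle g,\tilde x\rangle=R(\tilde x)$.

Let $\hat x=\operatorname{median}\{\tilde x,l,u\}$. Up to a constant, $\tilde x$ is the sum of $\tilde x\wedge l$, $\hat x$ and $\tilde x\vee u$, where a term with an infinite endpoint is omitted. By (8), $R$ is additive over these terms. So equality holds in $\langle g,\cdot\rangle\le R$ for each of them, and $g\in\partial R(\hat x)$. Since $w(\tilde x-\hat x)$ is normal to the constraint set at $\hat x$, this image is optimal. ∎

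For convex, positively homogeneous $R$, the equivalence with (2) also holds in the continuum. Take $l=0$. Optimality of $x^*$ under rescaling gives

$$
\|x^*\|_w^2=\langle p,x^*\rangle-R(x^*)\le\int w\tilde xx^*,
$$

so $\|x^*\|_w\le\|\tilde x_+\|_w$. As before, (2) implies $x^*\ge\tilde x_+$. The two images are therefore equal.

## 4. Denoising with a local penalty

Now let $\Omega=\mathbb R^d/\mathbb Z^d$, with points denoted by $\xi$. A penalty that is finite on smooth images is called *local* if

$$
R(x+a+b)+R(x)=R(x+a)+R(x+b) \tag{14}
$$

for all smooth $x,a,b$ such that $a$ and $b$ have disjoint closed supports. This includes every penalty given on smooth images by $\int L(x,\nabla x,\dots,\nabla^kx)$, for any $k$ and whether or not $L$ is convex.

For a nonempty compact convex set $W\subset\mathbb R^d$, define

$$
\mathrm{TV}_W(x)=\sup\Big\{-\int x\operatorname{div}v:\ v\text{ smooth},\ v(\xi)\in W\Big\}.
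$$

For smooth $x$ this equals $\int\varphi(\nabla x)$, where $\varphi$ is the support function of $W$. The unit ball gives the isotropic TV.

**Theorem 3.** *Let $R$ satisfy (7) on the torus. Suppose that it is finite on smooth images, translation invariant and local. Then $R$ is sequential for every weight if and only if $R=\mathrm{TV}_W$ for some $W$. For convex $R$, one weight suffices.*

*If such a sequential $R$ is also invariant under orthogonal transformations of smooth images supported in some ball, it is a non-negative multiple of the isotropic TV.*

*Proof.* The functional $\mathrm{TV}_W$ is convex, and satisfies (8) on smooth images by the classical coarea formula. The argument used above to extend (8) to all images applies, with mollifications in place of proximal points. Theorem 2 therefore gives sufficiency.

For necessity, Theorem 2 shows that $R$ is sublinear and satisfies (8). Put $F(E)=R(1_E)$. Applying (8) to $1_E+1_{E'}$ shows that $F$ is submodular. Since $F\ge0$, both $F(E\cup E')$ and $F(E\cap E')$ are at most $F(E)+F(E')$.

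Convexity and translation invariance give $R(x*\rho_\varepsilon)\le R(x)$ for a mollifier $\rho_\varepsilon$. By lower semicontinuity,

$$
R(x*\rho_\varepsilon)\to R(x). \tag{15}
$$

In particular, (14) extends to $x,a,b\in L^2$ with $a$ and $b$ having disjoint closed supports. Below, $C$ denotes constants depending only on $R$ and $d$, and $n$ is a large even integer.

*Step 1: small cubes.* Since $R(\cos2\pi\xi_k)<\infty$, formula (8) provides a slab perpendicular to the $k$th axis, of width less than $1/2$, on which $F$ is finite. Every thinner slab is the intersection of two of its translates. So $F\le C$ on all sufficiently thin coordinate slabs.

In each direction, take the union of $n/2$ equally spaced slabs of width $1/n$. The intersection of these $d$ unions has $F\le Cn$. It consists of $(n/2)^d$ separated cubes. By locality and translation invariance, a cube $Q$ of side $1/n$ satisfies

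$$
F(Q)\le Cn^{1-d}. \tag{16}
$$

*Step 2: a local expansion.* Let $\psi_a$, $a\in(\mathbb Z/n\mathbb Z)^d$, be either the indicators of the grid cubes or the multilinear nodal basis functions. Put $f(v)=R(\sum_av_a\psi_a)$. Provided that the terms are finite, Möbius inversion gives

$$
f(v)=\sum_SJ_S(v),\qquad J_S(v)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(v1_{S'}).
$$

This is the expansion familiar from Markov random fields [15]. By (14), $J_S=0$ if $S$ contains two nodes whose basis functions have disjoint supports. Only sets of diameter at most two, in the maximum norm on the grid, can contribute.

Assign each such nonempty set to its lexicographically first node in local coordinates. Translation invariance then gives

$$
f(v)=\sum_ae_n\big((v_{a+j})_{|j|_\infty\le2}\big). \tag{17}
$$

Here $e_n$ is a signed sum of at most $C$ terms of the form $R(\sum_{j\in S'}v_j\psi_j)$. Since $R$ vanishes on constants, so does $e_n$.

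*Step 3: a first order bound.* Apply (17) to cube indicators and binary $v$. By (16), all terms are finite and $|e_n|\le Cn^{1-d}$. Only nonconstant neighborhoods contribute. Hence $F(E)\le C\,\mathrm{TV}(1_E)$ for every union $E$ of grid cubes.

By (8), $R\le C\,\mathrm{TV}$ on images that are constant on grid cubes. Approximate a Lipschitz image by its cell averages and use lower semicontinuity. Together with sublinearity, this gives

$$
|R(x)-R(x')|\le C\int|\nabla(x-x')|\qquad\text{for Lipschitz }x,x'. \tag{18}
$$

*Step 4: the integrand.* Now use the multilinear basis. By (18), $e_n$ is finite and Lipschitz with constant $Cn^{1-d}$. It is also positively homogeneous. Define

$$
\varphi_n(q)=\lim_{s\to\infty}n^{d-1}e_n\big((s+q\cdot j)_j\big).
$$

The limit is a directional derivative at the constant vector $1$. It exists because $e_n$ is a signed sum of finite convex functions. The functions $\varphi_n$ are positively homogeneous and uniformly Lipschitz.

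Let $x$ be smooth, and let $x_n$ be its multilinear interpolant. By (18), $R(x)=R(x_n)+O(1/n)$. The nodal values near $a$ are

$$
x(a/n)+\nabla x(a/n)\cdot j/n+O(n^{-2}).
$$

Apply (17) to $x_n+s$, which has the same penalty as $x_n$, and let $s\to\infty$. We obtain

$$
R(x)=n^{-d}\sum_a\varphi_n\big(\nabla x(a/n)\big)+O(1/n).
$$

A subsequence of $\varphi_n$ converges locally uniformly to a positively homogeneous Lipschitz function $\varphi$. Thus $R(x)=\int\varphi(\nabla x)$ for smooth $x$. By (18), the same holds for Lipschitz $x$.

*Step 5: convexity and isotropy.* Take a smooth $x$ with $\nabla x=q$ on a small ball $B$. Let $\chi$ be a cutoff supported in $B$, and let $\sigma$ be a periodic sawtooth with slopes $\pm1$. For $r\in\mathbb R^d$, the images $x+k^{-1}\chi\,\sigma(kr\cdot\xi)$ converge to $x$ as $k\to\infty$. Lower semicontinuity gives

$$
|B|\varphi(q)\le\int_B\tfrac12\big[\varphi(q+\chi r)+\varphi(q-\chi r)\big]. \tag{19}
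$$

Letting $\chi\uparrow1_B$ shows that $\varphi$ is convex. It is therefore the support function of a compact convex set $W$. Both $R$ and $\mathrm{TV}_W$ satisfy (15), so they agree on all of $L^2$.

Finally, assume orthogonal invariance. For an orthogonal matrix $O$, the integrand $\varphi\circ O-\varphi$ has zero integral on gradients of images supported in the given ball. The construction above yields (19) with equality for this integrand, which is therefore linear. Averaging over $O$ shows that $\varphi(q)$ equals $\beta|q|$ plus a linear function, with $\beta\ge0$. The linear part integrates to zero on the torus. ∎

## 5. Denoising of tensor images subject to positive semidefiniteness

In diffusion tensor imaging, each pixel carries a real symmetric $n\times n$ matrix $X_i$, which should be positive semidefinite. The sequential procedure denoises the field $X=(X_1,\dots,X_N)$ and then replaces negative eigenvalues by zero.

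We use the data term $\frac12\sum_iw_i\operatorname{tr}\big((X_i-Y_i)^2\big)$ with fixed weights. Let $k_i(t)$ be the number of eigenvalues of $X_i$ above $t$, and let $k(t)=(k_1(t),\dots,k_N(t))$.

**Theorem 4.** *Let $n\ge3$. Let $R$ be finite, convex and non-negative, with $R(0)=0$, and unchanged when the same multiple of the identity is added to every tensor. Eigenvalue thresholding is exact for all data if and only if*

$$
R(X)=\sum_i\operatorname{tr}(B_iX_i)+\int_{\mathbb R}F(k(t))\,dt \tag{20}
$$

*for some traceless symmetric matrices $B_i$ and some function $F$ vanishing at $(0,\dots,0)$ and $(n,\dots,n)$.*

*Proof.* The proof that statements 2 and 3 of Theorem 2 are equivalent carries over. Replace $\int$ over $\Omega$ by $\sum_i\operatorname{tr}$, use the semidefinite order, and apply scalar functions to eigenvalues. The required order facts remain true:

- $D_+$ is the projection of $D$ onto the positive semidefinite cone.
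- The maximum of $\operatorname{tr}(DZ)$ over $0\preceq Z\preceq I$ is $\operatorname{tr}D_+$.
- For nonsingular $D$, the only maximizer is the spectral projection $1_{\{D>0\}}$.

Exactness is thus equivalent to (8), with spectral projections in place of level sets. Formula (20) implies this identity. It remains to derive (20) from it.

Let $P$ be a field of orthogonal projections, and let $e$ be a unit vector with $P_ie=0$. Let $E$ be the field equal to $ee^T$ at pixel $i$ and zero elsewhere. By (8),

$$
R(2P+E)=R(P)+R(P+E).
$$

Since $R$ is sublinear, any subgradient at $2P+E$ is a subgradient at both $P$ and $P+E$.

Move $P$ along a smooth curve of projection fields satisfying $P_ie=0$. The Lipschitz functions $R(P)$ and $R(P+E)$ then have equal derivatives almost everywhere. Such fields with a given rank vector $k$ form a connected product of Grassmannians. Therefore

$$
R(P+E)-R(P)=f_{i,k}(e)
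$$

depends only on $i$, $k$ and $e$.

Write $\delta_j$ for the $j$th coordinate vector. Adding two rank one projections in either order gives

$$
(f_{i,k+\delta_j}-f_{i,k})(e)=(f_{j,k+\delta_i}-f_{j,k})(e').
$$

This holds for all $e,e'$ if $i\ne j$, and for orthogonal $e,e'$ if $i=j$. Since $n\ge3$, any two unit vectors have a common orthogonal unit vector. In both cases, the left side is therefore constant in $e$. It follows that $f_{i,k}-f_{i,0}$ is constant for every $k$.

Now add the projections onto the vectors of an orthonormal basis at pixel $i$, one at a time. The final field does not depend on the basis, so neither does the sum of $f_{i,0}$ over that basis. Also $f_{i,0}(e)=R(E)\ge0$.

Gleason's theorem [16] states that, in dimension at least three, a non-negative function on the unit sphere with the same sum over all orthonormal bases is a quadratic form. Hence $f_{i,0}(e)=e^TB_ie$, and $R(P)=\sum_i\operatorname{tr}(B_iP_i)+F(k)$ for some $F$. Absorb the traces of the $B_i$ into $F$ and apply (8) to obtain (20). ∎

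Suppose in addition that $R$ vanishes on constant fields. Start from the constant field $B_i$ and rotate only its $i$th tensor. By (20), the average penalty over all rotations is $-\operatorname{tr}B_i^2$, so $B_i=0$. Such a penalty depends on eigenvalues alone, and cannot penalize differences in orientation.

## 6. Discussion

The sufficiency parts of Theorems 1–3 rest on established ideas. Friedman et al. [3] obtained the fused lasso solution by soft-thresholding a TV solution. Yu [4] gave a general subgradient criterion for composing proximal maps, and applied it to the Choquet integral, or Lovász extension, of a submodular function followed by a permutation invariant function. The last part of our proof of Theorem 2 uses the same preservation of subgradients, as do [1, 5]. The reduction to nested set problems goes back to Topkis [9] and is developed in [6, 7]. Energies that split over gray levels were called levelable by Darbon and Sigelle [17].

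Our contribution is necessity. Schmeidler [18] characterized Choquet integrals by an additivity property of their values. Generalized coarea formulas are the starting point of [19, 20]. Here these structures are deduced from the behavior of minimizers under a constraint.

Theorem 3 also differs from the usual integral representation theorems for local functionals [21], which assume an upper bound in terms of first derivatives. That bound, (18), is derived here. The argument of Sec. 2 that excludes discrete isotropic TV is related to the known crystalline form of discrete perimeters [20, 22].

The results have limits. They concern uniform bounds and quadratic data terms. The continuum theorems assume (7), and our conclusion on reconstruction assumes full column rank. Failure of (2) means that some data and some admissible true image are harmed by the constraint; it says nothing about the average error under a particular noise model. We have not classified the nonconvex penalties that are sequential for only one weight.

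## 7. Conclusions

We have characterized the penalties for which a uniform interval constraint can be enforced after denoising. On a grid, under the assumptions of Theorem 1, exactness for all weights is equivalent to the level set representation (3). Among finite convex penalties, these are also the only ones for which a correct lower bound never increases the error. In the continuum, under (7), exactness for all weights is equivalent to convexity and the coarea formula.

The question about isotropic TV therefore has different answers in the two settings. Its usual discretization has no sequential solution. In the continuum it has one, and up to a constant factor it is the only rotation invariant penalty in the class of Theorem 3 that has one for all weights.

## Appendix

### Examples

**Example (i).** Without convexity, uniform weights do not suffice in Theorem 1. Take $N=2$, $w_1=w_2=1$ and $R(x)=-|x_1-x_2|$. The unconstrained minimizer is unique exactly when $y_1\ne y_2$. For $y_1>y_2$, it is $\tilde x=(y_1+1,y_2-1)$.

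Exchanging the two coordinates shows that the constrained minimum is attained where $x_1\ge x_2$. There, $\Theta$ equals $\frac12|x-\tilde x|^2$ plus a constant, so $\tilde x\vee l$ is optimal. This nonconvex penalty is thus sequential for uniform weights.

**Example (ii).** Locality cannot be omitted from Theorem 3. The penalty $\iint|x(\xi)-x(\xi')|\,d\xi\,d\xi'$ is finite, convex and translation invariant. It satisfies (7) and (8), and so is sequential. It is nonzero and remains bounded on bounded, rapidly oscillating images, so it is not of the form $\mathrm{TV}_W$.

**Example (iii).** Theorem 4 fails for $n=2$. Take one pixel, and let $R$ be any norm of the traceless part of $X$. Thresholding the eigenvalues of a $2\times2$ matrix multiplies its traceless part by a non-negative scalar. Subgradients of $R$ are preserved, and the sequential solution is exact. An even penalty of the form (20), however, is rotation invariant, which most such norms are not.
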